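\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}

\newcommand{\indic}{\mathbf{1}}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Cch}{\bbC_n^{\#}}
\newcommand{\Cml}{\widehat{\bbC}_n}
\newcommand{\orn}{o(n^{-1/2})}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
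\newtheorem{Cond}[Thm]{Condition}
\newtheorem{Rem}[Thm]{Remark}

\title{The Maximum Likelihood Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability of the observed ranks of a $d$-variate random sample with continuous margins depends on the copula alone. We maximize this probability over all copulas, without a model, sieve or penalty. A maximizer always exists. It is a fixed point of an EM iteration whose first step, started at independence, is the empirical beta copula. For every sample of size $n$ without ties, each local maximizer with positive likelihood lies within $d/(4\sqrt n)$ of the empirical checkerboard copula.

Under independent sampling from an arbitrary fixed copula, with no smoothness assumption, the maximum likelihood copula and the empirical copula almost surely differ by $\orn$, and we determine the likelihood regions to the same accuracy. Wilks' theorem follows for continuous functionals of the copula that are Hadamard differentiable in the joint distribution and have a nonsingular asymptotic covariance. This covers Kendall's tau and Spearman's rho at every copula where their asymptotic variance is positive.

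For hypotheses on the values of the copula on a fixed finite grid, we approximate the log likelihood ratio to within $O(\log n)$ for every sample without ties. Under independent sampling, the resulting tests hold their level for every $n$ and every copula in the hypothesis, and they are optimal among rank tests at exponentially small levels.

\bigskip\noindent
\textsl{AMS 2020 subject classifications}: 62G05, 62G20, 62G30, 62H05\\
\textsl{Keywords}: Copula, Empirical beta copula, Rank likelihood, Nonparametric maximum likelihood, Wilks' theorem
\end{abstract}

\section{Introduction}

Consider a random sample $X_1,\ldots,X_n$ from a distribution on $\bbR^d$, $d\ge2$, with continuous but unknown margins $F_1,\ldots,F_d$. Its copula $C$ is the distribution function of $U_i=(F_1(X_{i,1}),\ldots,F_d(X_{i,d}))$. The $U_i$ are not observed, but their ranks $R_{i,j}=\#\{k: X_{k,j}\le X_{i,j}\}$ are, and the usual estimators of $C$ are built from them. The oldest is the empirical copula (Deheuvels~\cite{Deh}),
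\[
  \bbC_n(u)=\frac1n\,\#\{i: R_{i,j}\le nu_j\text{ for all }j\},\qquad u\in[0,1]^d .
\]
The empirical checkerboard copula $\Cch$ spreads mass $1/n$ uniformly over each of the cubes $B_i=\prod_j\,((R_{i,j}-1)/n,R_{i,j}/n]$. The empirical beta copula of Segers, Sibuya and Tsukahara~\cite{SST} can be written as
\begin{equation}\label{eq:beta}
  \bbC_n^\beta(u)=\E\,\bbC_n(N_1/n,\ldots,N_d/n),
\end{equation}
where the expectation is over independent Binomial$(n,u_j)$ variables $N_j$.

Segers et al.\ found this estimator by arranging independent uniform order statistics according to the observed ranks, and asking of which copula the resulting points might be a sample. We put the question in likelihood form: under which copula are the observed ranks most probable? For a copula $D$, let
\begin{equation}\label{eq:L}
  L_n(D)=\Pr\{\text{a random sample of size $n$ from $D$ has the ranks }(R_{i,j})\}.
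\end{equation}
We call any maximizer $\Cml$ of $L_n$ over all copulas a \emph{maximum likelihood copula}, and we put $\Lambda_n(D)=\log\{L_n(\Cml)/L_n(D)\}$.

For an unrestricted distribution function the corresponding theory is classical. The empirical distribution function is the nonparametric maximum likelihood estimator (Kiefer and Wolfowitz~\cite{KW}), and the likelihood ratio has a chi-squared limit for smooth functionals (Owen~\cite{Owen}, Bertail~\cite{Bertail}). This empirical likelihood has been applied to the value of a copula at a point, under smoothness assumptions, by Chen et al.~\cite{CPZ} and Molanes Lopez et al.~\cite{MVV}. It is, however, a likelihood for discrete distributions, and it vanishes at every copula. The rank likelihood \eqref{eq:L} is the exact likelihood of the copula given the ranks. It has been studied within finite-dimensional families, notably the Gaussian one (Hoff~\cite{Hoff}, Hoff et al.~\cite{HNW}); see Feldman and Gu~\cite{FG} for a recent example. We know of no statistical theory for its maximization over all copulas.

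There are two obstacles. First, the maximum is not explicit. For $d=2$, the number $n!\,L_n(\Cml)$ is the packing density of the permutation linking the two rankings (Presutti and Stromquist~\cite{PS}). Already for the permutation $2413$, the computer-assisted bounds in Slia\v{c}an and Stromquist~\cite{SS} only place it between $0.10472$ and $0.10479$. Second, the likelihood overfits heavily. Since $L_n(\Cch)\ge n^{-n}$ and the independence copula $\Pi$ has $L_n(\Pi)=(n!)^{-d}$, we have $\Lambda_n(\Pi)\ge\{d-1+o(1)\}\,n\log n$ even when $\Pi$ is the true copula. An expansion of $L_n$ around $C$ therefore says nothing about its maximum.

We show that a first-order likelihood theory holds nevertheless, and that it holds for every copula. The main result, Theorem~\ref{thm:main}, identifies the regions $\{D:2\Lambda_n(D)\le r^2\}$ up to $\orn$ in the supremum norm, almost surely, for each fixed $r\ge0$. Its case $r=0$ states that
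\[
  \sqrt n\,\lVert\Cml-\bbC_n\rVert_\infty\to0\qquad\text{almost surely.}
\]
The copula may be singular or nondifferentiable, so that the empirical copula process need not converge at all (see Fermanian et al.~\cite{FRW} and B\"ucher et al.~\cite{BSV}). The analogous statement for $\bbC_n^\beta$ fails in this generality. From the main result we derive Wilks' theorem for Hadamard differentiable functionals with nonsingular asymptotic covariance. For the value $C(u)$ we also obtain, under a nondegeneracy condition, a chi-squared bound that requires no differentiability.

The proofs rest on two observations. Reweighting a copula and standardizing its margins gives another copula. Hence, if $D$ nearly maximizes $L_n$, a sample from $D$ \emph{conditioned on the observed ranks} obeys, up to a constant factor, the exponential inequalities of an unconditioned sample, however improbable those ranks are. Furthermore, such a conditioned sample can fluctuate on the scale $n^{-1/2}$ only in directions along which $C$ is smooth. The likelihood thus supplies the regularity that has to be assumed for a prescribed smoothing kernel.

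Section~\ref{sec:ml} relates $\Cml$ to the empirical beta copula and gives bounds valid for every sample without ties. Section~\ref{sec:asym} contains the asymptotic theory. Section~\ref{sec:lr} treats likelihood ratio inference in large and in finite samples, and Section~\ref{sec:concl} lists some questions that remain open. Two auxiliary proofs are deferred to the Appendix.

\section{The rank likelihood and its maximizers}\label{sec:ml}

In this section the ranks are those of an arbitrary fixed sample without ties. We first prove the inequality on which the paper is based. We then show that a maximum likelihood copula has a representation like \eqref{eq:beta}, and bound its distance from the empirical copula.

\subsection{Preliminaries}

We identify distributions with their distribution functions and write $Pg=\int g\,\d P$. The norm $\lVert\cdot\rVert$ is the supremum norm on $[0,1]^d$, and $\KL(\cdot\,\|\,\cdot)$ is the Kullback--Leibler divergence. For a function $f$ on $[0,1]^d$, put
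\[
  f_j(t)=f(1,\ldots,1,t,1,\ldots,1),\qquad
  \vec f(u)=(f_1(u_1),\ldots,f_d(u_d)),
\]
with $t$ in position $j$, and let $\omega_f(\delta)=\sup\{|f(u)-f(v)|:|u-v|_\infty\le\delta\}$.

Let $\cC$ be the set of copulas. They are extended to $\bbR^d$ as distribution functions, and are Lipschitz with constant $1$ for the norm $|\cdot|_1$. Let $\cP$ be the set of distributions on $[0,1]^d$ with continuous margins. The copula $P^\circ$ of $P\in\cP$ is determined by $P(x)=P^\circ(\vec P(x))$, whence
\begin{equation}\label{eq:lip}
  \lVert P^\circ-Q^\circ\rVert\le(d+1)\lVert P-Q\rVert,\qquad P,Q\in\cP.
\end{equation}

Let $\cE_n$ be the set of $n$-tuples $z=(z_1,\ldots,z_n)$ of points of $(0,1)^d$ that have no ties and have the ranks $(R_{i,j})$. If $H$ is the empirical distribution function of $z\in\cE_n$, then $z_{i,j}\le x_j$ exactly when $R_{i,j}\le nH_j(x_j)$. The functions $\bbC_n$ and $\Cch$ agree on the grid of mesh $1/n$. Therefore $\lVert\bbC_n-\Cch\rVert\le d/n$ and
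\begin{equation}\label{eq:sklar}
  H(x)=\bbC_n(\vec H(x))=\Cch(\vec H(x)),\qquad x\in[0,1]^d.
\end{equation}

Extend \eqref{eq:L} to $P\in\cP$ by $L_n(P)=P^{\otimes n}(\cE_n)$. Applying $\vec P$ to a sample from $P$ gives a sample from $P^\circ$ that almost surely has the same ranks. Thus
\begin{equation}\label{eq:inv}
  L_n(P)=L_n(P^\circ).
\end{equation}

The set $\cC$ is compact in the supremum norm, and convergence in this norm implies weak convergence. The boundary of $\cE_n$ is a null set for every $D^{\otimes n}$ with $D\in\cC$. So $L_n$ is continuous on $\cC$ and \emph{a maximum likelihood copula exists}; for $d=2$, compare \cite{PS}. Since $L_n(\Pi)>0$, the function $\Lambda_n:\cC\to[0,\infty]$ is well defined. We do not claim uniqueness. All statements about $\Cml$ hold for every maximizer.

For a copula $D$ with $L_n(D)>0$, let $Z=(Z_1,\ldots,Z_n)$ have the law $D^{\otimes n}(\,\cdot\mid\cE_n)$, and let $H$ be its empirical distribution. Probabilities, means and variances under this law are written $\Pr_D^*$, $\E_D^*$ and $\Var_D^*$.

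\begin{Lem}\label{lem:tilt}
Let $L_n(D)>0$, let $h\ge0$ be bounded and measurable with $Dh>0$, and let $P$ have density $h/Dh$ with respect to $D$. Then
\begin{equation}\label{eq:key}
  \E_D^*\prod_{i=1}^nh(Z_i)=\frac{L_n(P^\circ)}{L_n(D)}\,(Dh)^n\le e^{\Lambda_n(D)}(Dh)^n .
\end{equation}
\end{Lem}

\begin{proof}
Being absolutely continuous with respect to $D$, the distribution $P$ belongs to $\cP$. Moreover, $L_n(P)=(Dh)^{-n}\int_{\cE_n}\prod_ih(z_i)\,\d D^{\otimes n}(z)$. Now use \eqref{eq:inv} and $L_n(P^\circ)\le L_n(\Cml)$.
\end{proof}

Take $h=\exp(t\indic_A)$ for a Borel set $A$. Then \eqref{eq:key} bounds the moment generating function of $nH(A)$ by $e^{\Lambda_n(D)}$ times that of a Binomial$(n,D(A))$ variable. The inequalities of Hoeffding and Bernstein use nothing more. For $\xi=\sqrt n(H-D)$ and $x>0$ they give
\begin{align}
  \Pr_D^*\{|\xi(A)|>x\}&\le2e^{\Lambda_n(D)-2x^2},\label{eq:hoef}\\
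  \Pr_D^*\bigl\{|\xi(A)|>\sqrt{2D(A)x}+x/\sqrt n\bigr\}&\le2e^{\Lambda_n(D)-x}.\label{eq:bern}
\end{align}

\subsection{Relation to the empirical beta copula}

Regard the ranks as incomplete data and $Z$ as the complete data. One step of the EM algorithm (Dempster et al.~\cite{DLR}) replaces $D$ by the distribution $S_nD=\E_D^*H$. By \eqref{eq:sklar},
\begin{equation}\label{eq:S}
  S_nD(u)=\E_D^*\,\bbC_n(H_1(u_1),\ldots,H_d(u_d)).
\end{equation}
The second part of the next proposition is the usual ascent property of that algorithm.

\begin{Prop}\label{prop:em}
We have $S_n\Pi=\bbC_n^\beta$. Moreover, if $L_n(D)>0$, then $S_nD\in\cP$ and $L_n(S_nD)\ge L_n(D)\exp\{n\KL(S_nD\,\|\,D)\}$.
\end{Prop}

\begin{proof}
Under $\Pi$, the $d$ vectors of order statistics and the array of ranks are mutually independent. Given the ranks, the counts $nH_j(u_j)$ are therefore independent binomial variables, and \eqref{eq:S} reduces to \eqref{eq:beta}.

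In general, $S_nD$ has a density $h\le1/L_n(D)$ with respect to $D$. By \eqref{eq:key} and Jensen's inequality,
\[
  \log\{L_n(S_nD)/L_n(D)\}\ge\E_D^*\sum_i\log h(Z_i)=n\int h\log h\,\d D.\qedhere
\]
\end{proof}

\subsection{Distance from the empirical copula}

Call $D$ a \emph{local maximizer} if $L_n(D)>0$ and $D$ maximizes $L_n$ over some neighborhood of $D$ in $\cC$.

\begin{Thm}\label{thm:finite}
Let $D$ be a local maximizer. Then $S_nD=D$, and $\Var_D^*\{nH(A)\}\le nD(A)\{1-D(A)\}$ for every Borel set $A$. Consequently, for all $u\in[0,1]^d$,
\begin{equation}\label{eq:finite}
  |D(u)-\Cch(u)|\le\frac12\sum_{j=1}^d\sqrt{\frac{u_j(1-u_j)}n}\le\frac d{4\sqrt n}.
\end{equation}
\end{Thm}

\begin{proof}
Put $p=D(A)$ and take $h=\exp(t\indic_A)$ in Lemma~\ref{lem:tilt}. By \eqref{eq:lip}, $P^\circ\to D$ as $t\to0$. The equality in \eqref{eq:key} shows that the function
\[
  t\mapsto\log\E_D^*e^{tnH(A)}-n\log(1-p+pe^t)
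\]
has a local maximum at $0$. Its first derivative vanishes there, so $\E_D^*H(A)=p$. Its second derivative is at most $0$, which is the variance bound.

It follows that $D(u)=\E_D^*\Cch(\vec H(u))$. Since $\Cch$ is monotone and Lipschitz,
\[
  -\sum_j\{H_j(u_j)-u_j\}_-\le\Cch(\vec H(u))-\Cch(u)\le\sum_j\{H_j(u_j)-u_j\}_+ .
\]
The positive and negative parts of a centered variable each have mean at most half its standard deviation. This gives \eqref{eq:finite}.
\end{proof}

The equation $S_nD=D$ is self-consistency in the sense of Efron~\cite{Efron} and Turnbull~\cite{Turnbull}. Together with the variance bound, it says that $\Cml$ has the form \eqref{eq:beta}, for counts $N_j$ that have the binomial means and at most the binomial variances. Data-dependent kernels of this general type were studied by Kojadinovic and Yi~\cite{KY}. Here the kernel is selected by the likelihood.

Copulas of high likelihood are close to $\Cch$ as well.

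\begin{Prop}\label{prop:near}
For every copula $D$,
\[
  \lVert D-\Cch\rVert\le(d+1)\sqrt{\frac{\Lambda_n(D)+\log(2d+2)}{2n}} .
\]
\end{Prop}

\begin{proof}
Assume $\Lambda_n(D)<\infty$, fix $u$, and let $2x^2>\Lambda_n(D)+\log(2d+2)$. By \eqref{eq:hoef} and a union bound, there is $z\in\cE_n$ for which $|H(u)-D(u)|$ and all the $|H_j(u_j)-u_j|$ are at most $x/\sqrt n$. Then \eqref{eq:sklar} gives $|D(u)-\Cch(u)|\le(d+1)x/\sqrt n$.
\end{proof}

\section{Asymptotics for the maximum likelihood copula}\label{sec:asym}

Fix the dimension $d$ and a copula $C$. Suppose that the ranks are those of points $U_1,\ldots,U_n\in(0,1)^d$ without ties. Let $G_n$ be their empirical distribution function and put $\alpha_n=\sqrt n(G_n-C)$. Our arguments treat these points as deterministic, and need only the following property.

\begin{Cond}\label{cond:A}
As $n\to\infty$, $\lVert G_n-C\rVert\to0$ and $\omega_{\alpha_n}(M/\sqrt n)\to0$ for every $M>0$.
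\end{Cond}

For independent observations this holds almost surely, whatever the copula; see Appendix~\ref{app:osc}. By \eqref{eq:sklar} it implies $\lVert\Cch-C\rVert\to0$. Throughout, the points may depend on $n$, the index $n$ may run through a subsequence, and remainders in identities between functions are uniform on $[0,1]^d$.

Call a function $\eta$ on $[0,1]^d$ \emph{admissible} if it is continuous and $\eta_j(0)=\eta_j(1)=0$ for all $j$. For such $\eta$, define
\[
  \bbC_n[\eta](u)=\Cch\bigl(u-\vec\eta(u)/\sqrt n\bigr)+\eta(u)/\sqrt n .
\]
Then $\bbC_n[0]=\Cch$ and
\begin{equation}\label{eq:liploc}
  \sqrt n\,\lVert\bbC_n[\eta]-\bbC_n[\eta']\rVert\le(d+1)\lVert\eta-\eta'\rVert .
\end{equation}
For $g\in L^2(C)$ with $Cg=0$, put $\eta_g(u)=\int_{[0,u]}g\,\d C$, and let
\[
  K=\{\eta_g: Cg=0,\ Cg^2\le1\}.
\]
The members of $K$ are admissible and satisfy $|\eta(u)-\eta(v)|^2\le|u-v|_1$. By weak compactness of the unit ball of $L^2(C)$, the set $K$ is compact in the supremum norm. Our aim is to compare the likelihood region
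\[
  \cR_n(r)=\{D\in\cC:2\Lambda_n(D)\le r^2\},\qquad r\ge0,
\]
with $\{\bbC_n[\eta]:\eta\in rK\}$.

Let $D_n\in\cR_n(r)$, and let $\xi_n=\sqrt n(H-D_n)$ under $\Pr_{D_n}^*$. For every realization $z\in\cE_n$, identity \eqref{eq:sklar} reads
\begin{equation}\label{eq:decomp}
  D_n(u)=\Cch\bigl(u+\vec\xi_n(u)/\sqrt n\bigr)-\xi_n(u)/\sqrt n .
\end{equation}
Subsection~\ref{sub:stoch} controls the stochastic term $\xi_n$. Subsection~\ref{sub:bias} provides the tool for replacing it by its limiting mean inside the nonlinear function $\Cch$ without creating a bias. This division follows \cite{SST}, where the bias is handled by assuming continuous partial derivatives.

\subsection{Stochastic term}\label{sub:stoch}

By a \emph{step function} we mean a finite sum $g=\sum_ka_k\indic_{[0,u^k]}$. For a function $\eta$ on $[0,1]^d$ we then write $\langle\eta,g\rangle=\sum_ka_k\eta(u^k)$.

\begin{Lem}\label{lem:ball}
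If $\langle\eta,g\rangle\le(r^2+\Var_Cg)/2$ for every such sum $g$, then $\eta\in rK$.
\end{Lem}

\begin{proof}
Replacing $g$ by $sg$ and optimizing over $s\in\bbR$ gives $|\langle\eta,g\rangle|\le r(\Var_Cg)^{1/2}$. So $g-Cg\mapsto\langle\eta,g\rangle$ is a well-defined linear functional of norm at most $r$ on a space of centered functions in $L^2(C)$. Apply the Riesz representation theorem.
\end{proof}

The arrow $\rightsquigarrow$ denotes convergence in distribution; for processes it is understood in $\ell^\infty([0,1]^d)$, as in van der Vaart~\cite[Chapter~18]{vdV}.

\begin{Prop}\label{prop:stoch}
Assume Condition~\ref{cond:A} and let $D_n\in\cR_n(r)$. Every subsequence has a further subsequence along which $\xi_n\rightsquigarrow\xi$, where $\xi$ has admissible paths and its mean function $u\mapsto\E\xi(u)$ belongs to $rK$.
\end{Prop}

\begin{proof}
By \eqref{eq:hoef}, $\xi_n(u)$ is tight for each $u$. By \eqref{eq:bern} and Lemma~\ref{lem:chain} with $a=e^{r^2/2}$,
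\[
  \lim_{\delta\downarrow0}\limsup_{n\to\infty}\Pr_{D_n}^*\{\omega_{\xi_n}(\delta)>\eps\}=0,\qquad\eps>0 .
\]
Prohorov's theorem gives a subsequence that converges to a process $\xi$ with continuous paths. The paths are admissible because $\xi_{n,j}(0)=\xi_{n,j}(1)=0$.

By Proposition~\ref{prop:near}, $D_n\to C$ uniformly, so $\Var_{D_n}g\to\Var_Cg$ for every step function $g$. Taking $h=\exp\{(g-D_ng)/\sqrt n\}$ in \eqref{eq:key}, we find
\[
  \E_{D_n}^*e^{\langle\xi_n,g\rangle}\le e^{r^2/2}\Bigl\{1+\frac{\Var_{D_n}g}{2n}+O(n^{-3/2})\Bigr\}^n .
\]
By Fatou's lemma, $\E e^{\langle\xi,g\rangle}\le\exp\{(r^2+\Var_Cg)/2\}$. In particular, $\xi(u)$ is integrable. Jensen's inequality and Lemma~\ref{lem:ball} complete the proof.
\end{proof}

\subsection{Bias term}\label{sub:bias}

On the scale $n^{-1/2}$, the increments of $\Cch$ are increments of $C$. To state this, let $Q_n(w)$, for $w\in[0,1]^d$, have the coordinates $\inf\{t\in[0,1]:G_{n,j}(t)\ge w_j\}$.

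\begin{Lem}\label{lem:incr}
Under Condition~\ref{cond:A}, $Q_n(w)\to w$ uniformly. For each $M>0$, uniformly over $w,w'\in[0,1]^d$ with $|w-w'|_\infty\le M/\sqrt n$,
\begin{align*}
  Q_n(w)-Q_n(w')&=w-w'+\orn,\\
  \Cch(w)-\Cch(w')&=C(Q_n(w))-C(Q_n(w'))+\orn .
\end{align*}
\end{Lem}

\begin{proof}
Put $x=Q_n(w)$ and $x'=Q_n(w')$. As there are no ties, $|\vec G_n(x)-w|_\infty\le1/n$. This gives the first claim and, by \eqref{eq:sklar}, $|\Cch(w)-G_n(x)|\le d/n$. The same holds for $x'$ and $w'$. Over any subinterval of $[0,1]$ of length $(M+1)/\sqrt n$, the function $G_{n,j}$ increases by $\{M+1+o(1)\}/\sqrt n$. Hence $|x-x'|_\infty\le(M+1)/\sqrt n$ for large $n$. Both relations now follow from Condition~\ref{cond:A}.
\end{proof}

Let $\Omega$ be the set of points of $(0,1)^d$ at which $C$ is differentiable. By Rademacher's theorem it has Lebesgue measure one. On $\Omega$, the entries of the gradient $\nabla C$ lie in $[0,1]$. The map $\eta\mapsto\bbC_n[\eta]$ need not be asymptotically linear. The next result shows that its fibers are nevertheless asymptotically affine.

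\begin{Prop}\label{prop:bias}
Assume Condition~\ref{cond:A}. Let $\eta,\eta'$ be admissible and put $f=\eta-\eta'$. Then $\bbC_n[\eta]=\bbC_n[\eta']+\orn$ if and only if
\begin{equation}\label{eq:flat}
  f(x)=\nabla C(x)\cdot\vec f(x)\qquad\text{for all }x\in\Omega .
\end{equation}
\end{Prop}

\begin{proof}
Fix $x\in\Omega$, and put $u_n=\vec G_n(x)+\vec\eta\,'(x)/\sqrt n$ and $x_n=x-\vec f(x)/\sqrt n$. Both sequences tend to $x$. By continuity and Condition~\ref{cond:A},
\begin{align*}
  u_n-\vec\eta\,'(u_n)/\sqrt n&=\vec G_n(x)+\orn,\\
  u_n-\vec\eta(u_n)/\sqrt n&=\vec G_n(x_n)+\orn .
\end{align*}
Using \eqref{eq:sklar} and then Condition~\ref{cond:A} once more, we get
\begin{align*}
  \sqrt n\,\{\bbC_n[\eta](u_n)-\bbC_n[\eta'](u_n)\}
  &=\sqrt n\,\{G_n(x_n)-G_n(x)\}+f(x)+o(1)\\
  &=\sqrt n\,\{C(x_n)-C(x)\}+f(x)+o(1).
\end{align*}
The right-hand side tends to $f(x)-\nabla C(x)\cdot\vec f(x)$. So \eqref{eq:flat} is necessary.

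Conversely, assume \eqref{eq:flat}. Let $u\in[0,1]^d$, $t\in\bbR$ and $\delta>0$, and let $V=\{y\in[0,1]^d:|y-u|_\infty\le\delta\}$. We claim that for $x,x'\in V$,
\begin{equation}\label{eq:along}
  |C(x)-C(x')-tf(u)|\le|x-x'-t\vec f(u)|_1+(d+1)\,|t|\,\omega_f(\delta).
\end{equation}
Indeed, for $y\in V\cap\Omega$, equation \eqref{eq:flat} gives
\begin{multline*}
  \nabla C(y)\cdot(x-x')-tf(u)=\nabla C(y)\cdot\{x-x'-t\vec f(u)\}\\
  +t\,\nabla C(y)\cdot\{\vec f(u)-\vec f(y)\}+t\,\{f(y)-f(u)\},
\end{multline*}
and this is bounded in absolute value by the right-hand side of \eqref{eq:along}. By Fubini's theorem, for almost every pair $(x,x')\in V^2$, almost every point of the segment joining them lies in $\Omega$. Integration along the segment proves \eqref{eq:along} for these pairs, and continuity extends it to all pairs.

Now let $w$ and $w'$ be the projections onto $[0,1]^d$ of $u-\vec\eta(u)/\sqrt n$ and $u-\vec\eta\,'(u)/\sqrt n$. Projection does not change the value of $\Cch$. It moves coordinate $j$ only if $u_j$ is within $O(n^{-1/2})$ of $0$ or $1$, and then only by $\orn$, because $\eta$ and $\eta'$ are admissible. Put $x=Q_n(w)$ and $x'=Q_n(w')$. By Lemma~\ref{lem:incr}, uniformly in $u$, these points are within $o(1)$ of $u$, and $x-x'=-\vec f(u)/\sqrt n+\orn$. The same lemma and \eqref{eq:along} with $t=-n^{-1/2}$ give
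\[
  \Cch(w)-\Cch(w')=C(x)-C(x')+\orn=-f(u)/\sqrt n+\orn .
\]
This is the required relation.
\end{proof}

\subsection{The estimator and the likelihood regions}

We first combine the two preceding subsections.

\begin{Prop}\label{prop:outer}
Assume Condition~\ref{cond:A} and let $D_n\in\cR_n(r)$. Every subsequence has a further subsequence along which $D_n=\bbC_n[\eta]+\orn$ for some $\eta\in rK$. In particular, $\Cml=\Cch+\orn$.
\end{Prop}

\begin{proof}
Work along a subsequence given by Proposition~\ref{prop:stoch}. Let $\bar\xi\in rK$ be the mean function of $\xi$, and let $\mathcal B$ be the support of its law in the separable Banach space of admissible functions.

Let $b\in\mathcal B$. For every $\eps>0$, the portmanteau theorem gives $\liminf_n\Pr_{D_n}^*(\lVert\xi_n-b\rVert<\eps)>0$. So we can choose one realization $z\in\cE_n$ for each $n$ in such a way that the corresponding functions $\xi_n$ converge uniformly to $b$. Inserting them in \eqref{eq:decomp} yields
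\begin{equation}\label{eq:eachb}
  D_n=\bbC_n[-b]+\orn\qquad\text{for every }b\in\mathcal B .
\end{equation}
The left-hand side does not depend on $b$. By Proposition~\ref{prop:bias}, the difference of any two members of $\mathcal B$ satisfies \eqref{eq:flat}.

Fix $b\in\mathcal B$. Then $\xi-b$ satisfies \eqref{eq:flat} almost surely. Taking expectations at each $x\in\Omega$ shows that $\bar\xi-b$ satisfies it too. The other implication of Proposition~\ref{prop:bias} gives $\bbC_n[-b]=\bbC_n[-\bar\xi\,]+\orn$. In view of \eqref{eq:eachb}, we may take $\eta=-\bar\xi$. The last statement is the case $r=0$.
\end{proof}

For the opposite inclusion we reweight $\Cml$. The effect of standardizing the margins afterwards is as follows.

\begin{Lem}\label{lem:stand}
Let $D_n\in\cC$ and $P_n=D_n+\eta_n/\sqrt n\in\cP$, where $\eta_n\to\eta$ uniformly. Then $P_n^\circ(u)=D_n(u-\vec\eta(u)/\sqrt n)+\eta(u)/\sqrt n+\orn$.
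\end{Lem}

\begin{proof}
Given $u$, choose $x$ with $\vec P_n(x)=u$. Then $x=u-\vec\eta_n(x)/\sqrt n$ and $P_n^\circ(u)=D_n(x)+\eta_n(x)/\sqrt n$. Since $|x-u|_\infty=O(n^{-1/2})$ and $\eta$ is uniformly continuous, the result follows.
\end{proof}

\begin{Prop}\label{prop:inner}
Assume Condition~\ref{cond:A}. Let continuous functions $g_n$ converge uniformly to $g$, where $Cg=0$. For large $n$, let $P_n$ have density $1+(g_n-\Cml g_n)/\sqrt n$ with respect to $\Cml$. Then $\sqrt n(P_n-\Cml)\to\eta_g$ uniformly, and
\[
  P_n^\circ=\bbC_n[\eta_g]+\orn,\qquad\limsup_{n\to\infty}2\Lambda_n(P_n^\circ)\le Cg^2 .
\]
\end{Prop}

\begin{proof}
Since $\Cml\to C$ weakly, $\bar g_n=g_n-\Cml g_n$ tends to $g$ uniformly. The functions $u\mapsto\int_{[0,u]}\bar g_n\,\d\Cml$ have a common Lipschitz constant. They converge pointwise to $\eta_g$, because the boundary of $[0,u]$ is a $C$-null set, and hence they converge uniformly. Lemma~\ref{lem:stand} and the last statement of Proposition~\ref{prop:outer} give the expansion of $P_n^\circ$.

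Finally, by the equality in \eqref{eq:key}, Jensen's inequality and $S_n\Cml=\Cml$,
\[
  \Lambda_n(P_n^\circ)\le-n\int\log(1+\bar g_n/\sqrt n)\,\d\Cml=\tfrac12\,\Cml\bar g_n^2+O(n^{-1/2})\to\tfrac12\,Cg^2 .\qedhere
\]
\end{proof}

Write $\dist$ for the Hausdorff distance induced by the supremum norm.

\begin{Thm}\label{thm:main}
Let $C$ be any copula and assume Condition~\ref{cond:A}. For every $r\ge0$,
\[
  \sqrt n\,\dist\bigl(\cR_n(r),\{\bbC_n[\eta]:\eta\in rK\}\bigr)\to0,\qquad n\to\infty .
\]
In particular, $\sqrt n\,\lVert\Cml-\bbC_n\rVert\to0$, uniformly over all maximizers. For independent and identically distributed observations with continuous margins, these statements hold almost surely.
\end{Thm}

\begin{proof}
Suppose that, along a subsequence, some $D_n\in\cR_n(r)$ stays at distance at least $\eps/\sqrt n$ from the second set. This contradicts Proposition~\ref{prop:outer}. As $\cR_n(0)$ is not empty, the case $r=0$ is settled.

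Let $r>0$ and $\eps>0$. Continuous functions are dense in $L^2(C)$. The compact set $rK$ therefore has a finite $\eps$-net of functions $\eta_g$ with $g$ continuous, $Cg=0$ and $Cg^2<r^2$. By Proposition~\ref{prop:inner}, each corresponding $\bbC_n[\eta_g]$ is within $\orn$ of $\cR_n(r)$. By \eqref{eq:liploc}, every $\bbC_n[\eta]$ with $\eta\in rK$ is then within $\{(d+1)\eps+o(1)\}/\sqrt n$ of $\cR_n(r)$.
\end{proof}

\begin{Rem}
For a stationary time series without ties such that $\alpha_n$ converges in distribution to a process with continuous paths, the limits in Condition~\ref{cond:A} hold in probability. Passing to almost surely convergent subsequences shows that Theorem~\ref{thm:main} then holds in probability.
\end{Rem}

\begin{Rem}
The first EM step does not share the property of $\Cml$ just proved. For a comonotone bivariate sample, \eqref{eq:beta} gives
\[
  \bbC_n^\beta(\tfrac12,\tfrac12)=\frac12-\frac{\E|N_1-N_2|}{2n}=\frac12-\frac{1+o(1)}{2\sqrt{\pi n}},
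\]
whereas $\bbC_n(\frac12,\frac12)=\frac12+O(1/n)$.
\end{Rem}

For smooth copulas the regions are asymptotically ellipsoids. Let $\bbU$ be the continuous centered Gaussian process with covariance $C(u\wedge v)-C(u)C(v)$. The unit ball of its reproducing kernel Hilbert space is $K$. Under independent sampling, $\alpha_n\rightsquigarrow\bbU$ by Donsker's theorem.

\begin{Cor}\label{cor:smooth}
Let the observations be independent and identically distributed with continuous margins. Suppose that each partial derivative $\dot C_j$ exists and is continuous on $\{u\in[0,1]^d:0<u_j<1\}$. Put $\Phi b(u)=b(u)-\sum_j\dot C_j(u)b_j(u_j)$, the $j$th term being zero if $u_j\in\{0,1\}$, and let $\bbG=\Phi\bbU$. Then
\[
  \sqrt n(\Cml-C)\rightsquigarrow\bbG,\qquad
  \dist\bigl(\sqrt n\{\cR_n(r)-\bbC_n\},\,r\Phi K\bigr)\to0\quad\text{almost surely.}
\]
The set $\Phi K$ is the unit ball of the reproducing kernel Hilbert space of $\bbG$.
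\end{Cor}

\begin{proof}
Under these assumptions, $\sqrt n(\bbC_n-C)\rightsquigarrow\bbG$ (Segers~\cite[Proposition~3.1]{Segers}). This gives the first claim. For the second, by \eqref{eq:liploc} and compactness it suffices to show that $\sqrt n(\bbC_n[\eta]-\Cch)\to\Phi\eta$ for each admissible $\eta$. As in the proof of Proposition~\ref{prop:bias}, the value of this function at $u$ is $\eta(u)+\sqrt n\{C(x)-C(x')\}+o(1)$, where $x,x'$ are within $o(1)$ of $u$ and $x-x'=-\vec\eta(u)/\sqrt n+\orn$. Pass from $x'$ to $x$ one coordinate at a time. If $\delta\le u_j\le1-\delta$, the $j$th step contributes $-\dot C_j(u)\eta_j(u_j)+o(1)$, by uniform continuity. Otherwise its contribution and $\dot C_j(u)\eta_j(u_j)$ are both at most $\omega_\eta(\delta)+o(1)$ in absolute value. Let $\delta\downarrow0$.
\end{proof}

Theorem~\ref{thm:main} also yields an explicit approximation to $\cR_n(r)$ that involves no unknown quantity. Let $\lambda_i$ be the uniform distribution on the cube $B_i$. For positive weights $w_i$ with sum one, let $\bbC_{n,w}$ be the copula of $\sum_iw_i\lambda_i$. The proof of the next result is in Appendix~\ref{app:el}.

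\begin{Cor}\label{cor:el}
Under Condition~\ref{cond:A}, for every $r\ge0$,
\[
  \sqrt n\,\dist\Bigl(\cR_n(r),\Bigl\{\bbC_{n,w}:-2\sum_{i=1}^n\log(nw_i)\le r^2\Bigr\}\Bigr)\to0 .
\]
\end{Cor}

Thus the empirical likelihood regions built on the checkerboard copula agree to first order with the exact likelihood regions of the ranks.

\section{Likelihood ratio inference}\label{sec:lr}

Because of the overfitting described in the introduction, $\cR_n(r)$ is not a confidence set for $C$ itself. Its images under finite-dimensional functionals are confidence sets. We first find their limiting coverage, and then give bounds for finite $n$.

\subsection{Wilks' theorem}

For a continuous functional $T:\cC\to\bbR^q$, define
\[
  W_n=2\min\{\Lambda_n(D):D\in\cC,\ T(D)=T(C)\}.
\]
The set $T(\cR_n(r))$ covers $T(C)$ if and only if $W_n\le r^2$.

\begin{Cond}\label{cond:T}
The functional $T$ is continuous, and $P\mapsto T(P^\circ)$ is Hadamard differentiable at $C$. That is, there is a continuous linear map $\dot T$ from the continuous functions on $[0,1]^d$ to $\bbR^q$ such that $\{T(P_k^\circ)-T(C)\}/t_k\to\dot Tb$ whenever $t_k\downarrow0$, $P_k\in\cP$ and $(P_k-C)/t_k\to b$ uniformly.
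\end{Cond}

Write $\dot Tb=\int b\,\d\nu$ for a vector $\nu$ of finite signed measures. Let $\psi$ be the function $x\mapsto\nu(\{u:u\ge x\})$, centered under $C$, and put $\Sigma=C(\psi\psi^\top)$. By Fubini's theorem, $\dot T\eta_g=C(g\psi)$ and $\dot T\bbU\sim N(0,\Sigma)$.

Condition~\ref{cond:T} does not require $C$ to be smooth. By the proof of Lemma~\ref{lem:stand}, the quotients $\{P_k^\circ(u)-C(u)\}/t_k$ are uniformly bounded and converge to $b(u)-\nabla C(u)\cdot\vec b(u)$ on $\Omega$. This gives the first two of the following examples.
\begin{itemize}
\item The functional $T(D)=D(u)$ satisfies the condition if $u\in\Omega$.
\item Spearman's rho, $12\int D(u)\,\d u-3$, satisfies it at every bivariate copula, by dominated convergence.
\item So does Kendall's tau. Its value at $P^\circ$ is $4\int P\,\d P-1$. With $\Delta=P-C$, Fubini's theorem gives
\[
  \int P\,\d P-\int C\,\d C=\int\Delta\,\d P+\int\{\Delta(u)-\Delta_1(u_1)-\Delta_2(u_2)\}\,\d C(u).
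\]
Hence $T$ is continuous and $\dot Tb=4\int\{2b(u)-b_1(u_1)-b_2(u_2)\}\,\d C(u)$.
\end{itemize}
The same applies to vectors of such coefficients for the bivariate margins of a $d$-variate copula.

\begin{Thm}\label{thm:wilks}
Let the observations be independent and identically distributed, with continuous margins and an arbitrary copula $C$.
\begin{enumerate}[(i)]
\item Suppose that Condition~\ref{cond:T} holds and that $\Sigma$ is invertible. With $\zeta_n=\sqrt n\{T(\Cch)-T(C)\}$,
\[
  W_n=\zeta_n^\top\Sigma^{-1}\zeta_n+o_P(1)\rightsquigarrow\chi_q^2 .
\]
Every maximizer of $L_n$ subject to $T(D)=T(C)$ equals $\bbC_n[\eta_{g_n}]+o_P(n^{-1/2})$, where $g_n=-\zeta_n^\top\Sigma^{-1}\psi$.
\item Let $T(D)=D(u)$ with $u\in(0,1)^d$. Suppose that the $d+1$ indicators $\indic\{x\le u\},\indic\{x_1\le u_1\},\ldots,\indic\{x_d\le u_d\}$ have an invertible covariance matrix under $C$. Whether or not $C$ is differentiable at $u$,
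\[
  \limsup_{n\to\infty}\Pr(W_n\ge t)\le\Pr(\chi_{d+1}^2\ge t),\qquad t>0 .
\]
\end{enumerate}
\end{Thm}

For $d=2$, the assumption in (ii) says that $C(u)$ lies strictly between the Fr\'echet bounds.

\begin{proof}
All the statistics concerned are functions of $\alpha_n$, and $\alpha_n\rightsquigarrow\bbU$. By the extended continuous mapping theorem \cite[Theorem~18.11]{vdV}, it suffices to study deterministic samples for which, possibly along a subsequence, $\alpha_n\to\alpha$ uniformly with $\alpha$ admissible. Such samples satisfy Condition~\ref{cond:A}.

(i) Put $\zeta=\dot T\alpha$. We claim that, for copulas $D_n$ and centered $g\in L^2(C)$,
\begin{equation}\label{eq:Tlim}
  D_n=\bbC_n[\eta_g]+\orn\quad\Longrightarrow\quad\sqrt n\{T(D_n)-T(C)\}\to\zeta+C(g\psi).
\end{equation}
Let $b=\alpha+\eta_g$. Let $b_{n,j}$ be the linear interpolant of $b_j$ on a partition of $[0,1]$ into $\lceil n^{1/4}\rceil$ equal intervals. For large $n$, the functions $t\mapsto t+b_{n,j}(t)/\sqrt n$ are continuous distribution functions on $[0,1]$. Let $P_n$ have these margins and the copula $D_n$. Then $\vec P_n=\vec G_n+\vec\eta_g/\sqrt n+\orn$, and so
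\[
  P_n(x)=D_n(\vec P_n(x))=\Cch(\vec G_n(x))+\eta_g(x)/\sqrt n+\orn .
\]
By \eqref{eq:sklar}, $\sqrt n(P_n-C)\to b$. Condition~\ref{cond:T} now gives \eqref{eq:Tlim}. The case $g=0$ shows that $\zeta_n\to\zeta$.

Put $g^*=-\zeta^\top\Sigma^{-1}\psi$ and $\rho=\zeta^\top\Sigma^{-1}\zeta$, and let $D_n$ attain the minimum in $W_n$. Suppose that $W_n\le r^2$ along a subsequence. By Proposition~\ref{prop:outer}, along a further subsequence, $D_n=\bbC_n[\eta_g]+\orn$ with $Cg=0$ and $Cg^2\le r^2$. By \eqref{eq:Tlim}, $C(g\psi)=-\zeta$. So $g^*$ is the orthogonal projection of $g$ on the span of the components of $\psi$, and
\begin{equation}\label{eq:pyth}
  \lVert\eta_g-\eta_{g^*}\rVert^2\le C(g-g^*)^2=Cg^2-\rho\le r^2-\rho .
\end{equation}
In particular, $\liminf W_n\ge\rho$.

For the upper bound, take a continuous centered function $\gamma:[0,1]^d\to\bbR^q$ so close to $\psi$ in $L^2(C)$ that $A=C(\psi\gamma^\top)$ is invertible. For $s$ in a bounded subset of $\bbR^q$ and large $n$, let $P_{n,s}$ have density $1+s^\top(\gamma-\Cml\gamma)/\sqrt n$ with respect to $\Cml$. Put
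\[
  \phi_n(s)=\sqrt n\{T(P_{n,s}^\circ)-T(C)\}.
\]
This function is continuous, by \eqref{eq:lip}. By Proposition~\ref{prop:inner} and \eqref{eq:Tlim}, $\phi_n(s_n)\to\zeta+As$ whenever $s_n\to s$, so the convergence is locally uniform. Let $s^*=-A^{-1}\zeta$. The map $s\mapsto s-A^{-1}\phi_n(s)$ eventually sends any given closed ball centered at $s^*$ into itself. Brouwer's theorem provides $s_n\to s^*$ with $\phi_n(s_n)=0$. By Proposition~\ref{prop:inner},
\[
  \limsup W_n\le\limsup2\Lambda_n(P_{n,s_n}^\circ)\le C\{(\gamma^\top s^*)^2\}.
\]
As $\gamma\to\psi$ in $L^2(C)$, the right-hand side tends to $\rho$. Hence $W_n\to\rho$.

We may now use \eqref{eq:pyth} with any $r^2>\rho$. By \eqref{eq:liploc},
\[
  \limsup\sqrt n\,\lVert D_n-\bbC_n[\eta_{g^*}]\rVert\le(d+1)(r^2-\rho)^{1/2}.
\]
Letting $r^2\downarrow\rho$ proves the assertion about constrained maximizers.

(ii) For $y\in[0,1]^d$, let $\iota_y$ be the vector of the $d+1$ indicators with $y$ in place of $u$. Let $V$ be the covariance matrix of $\iota_u$, and put $y_n=\vec G_n(u)$ and $\zeta=(\alpha(u),\alpha_1(u_1),\ldots,\alpha_d(u_d))^\top$. By Theorem~\ref{thm:main} and \eqref{eq:sklar}, $\Cml(y_n)=G_n(u)+\orn$. Hence $\sqrt n(\Cml\iota_{y_n}-C\iota_u)\to\zeta$.

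Define $P_{n,s}$ as above, with $s\in\bbR^{d+1}$ and with $\gamma$ so close to $\iota_u-C\iota_u$ that $A=C(\iota_u\gamma^\top)$ is invertible. Then $P_{n,s}\iota_{y_n}=\Cml\iota_{y_n}+A_ns/\sqrt n$, where $A_n\to A$ by Proposition~\ref{prop:inner}. The linear equation $P_{n,s}\iota_{y_n}=C\iota_u$ therefore has solutions $s_n\to-A^{-1}\zeta$. It states that $\vec P_{n,s_n}(y_n)=u$ and $P_{n,s_n}(y_n)=C(u)$, so that $P_{n,s_n}^\circ(u)=C(u)$. As before, Proposition~\ref{prop:inner} and $\gamma\to\iota_u-C\iota_u$ give $\limsup W_n\le\zeta^\top V^{-1}\zeta$.

For random samples, $W_n$ thus exceeds the same quadratic form in $\alpha_n$ by at most $o_P(1)$. That form converges in distribution to $\chi_{d+1}^2$.
\end{proof}

\subsection{Finite-sample bounds}

Fix a grid with $m\ge1$ cut points $0<u_{j,1}<\cdots<u_{j,m}<1$ on each axis. It divides $(0,1]^d$ into $(m+1)^d$ cells, products of left-open intervals, which we index by $c$. Let $p(D)$ be the table of cell probabilities of $D$.

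Given integers $0\le k_{j,1}\le\cdots\le k_{j,m}\le n$, cut the $j$th ranking after each rank $k_{j,l}$. This produces a contingency table $N(k)$ with the same index set. For the table $p$ of any copula, put
\[
  \Lambda_n^\star(p)=\min\{\Lambda_n(D):p(D)=p\},\qquad
  M_n(p)=\min_k\,n\KL\bigl(N(k)/n\,\big\|\,p\bigr).
\]
The second quantity is a multinomial log likelihood ratio, minimized over the unknown positions of the marginal quantiles among the data.

We shall use the following construction twice. Let $D$ be a copula, and let $0\le x_{j,1}\le\cdots\le x_{j,m}\le1$ be arbitrary cut points, at which $D$ has the table $\pi$. On each axis, map the nonempty intervals of the partition by the $x_{j,l}$ affinely onto the corresponding intervals of the grid. These maps are strictly increasing. The image $Q\in\cP$ of $D$ therefore has the same distribution of ranks as $D$, and $p(Q)=\pi$. Let $P$ give mass $p_c$ to cell $c$, distributed proportionally to $Q$ if $\pi_c>0$ and uniformly otherwise. Then $P\in\cP$ and $P_j(u_{j,l})=u_{j,l}$, so that $p(P^\circ)=p$.

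\begin{Thm}\label{thm:grid}
For every sample without ties, every grid and every table $p$ of a copula,
\[
  M_n(p)-dm\log(n+1)\le\Lambda_n^\star(p)\le M_n(p)+2dm\log(3dn).
\]
\end{Thm}

\begin{proof}
Let $p(D)=p$ and $L_n(D)>0$. The cell counts of $Z$ form the table $N(k)$ with $k_{j,l}=nH_j(u_{j,l})$. So some table $N=N(k)$ has $\Pr_D^*$-probability at least $(n+1)^{-dm}$. It has $N_c=0$ whenever $p_c=0$. Apply \eqref{eq:key} with $h=N_c/(np_c)$ on cell $c$, and $h=0$ if $p_c=0$. This gives
\[
  (n+1)^{-dm}\exp\{n\KL(N/n\,\|\,p)\}\le e^{\Lambda_n(D)},
\]
and the lower bound follows.

For the upper bound, let $N=N(k)$ attain $M_n(p)$, take $D=\Cml$, and put $J=4dn^2$. Divide each axis into $J$ equal left-open intervals. This defines $dJ$ slabs, each of mass $1/J$. For a slab $A$, inequality \eqref{eq:key} with $h=1+(2J/n)\indic_A$ shows that
\[
  \Pr_D^*\{nH(A)\ge2\}\le e^2n^2/(4J^2).
\]
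The probability that some slab contains two points is thus at most $e^2/16<1/2$.

If no slab does, let $x_{j,l}$ be the right endpoint of the interval that contains the $k_{j,l}$th smallest of $Z_{1,j},\ldots,Z_{n,j}$, with $x_{j,l}=0$ if $k_{j,l}=0$. The counts of $Z$ at these cut points form the table $N$. There are at most $(J+1)^{dm}$ possible arrays $x$. Hence, for one fixed $x$, the counts of $Z$ at $x$ equal $N$ with probability at least $(J+1)^{-dm}/2$.

Apply the construction above to $D$ and this $x$. Keeping only the samples whose cell counts equal $N$, we obtain
\[
  L_n(P)\ge\frac{L_n(D)}{2(J+1)^{dm}}\prod_{c:N_c>0}\Bigl(\frac{p_c}{\pi_c}\Bigr)^{N_c}
  \ge\frac{L_n(D)}{2(J+1)^{dm}}\,e^{-M_n(p)},
\]
because $\prod_c\pi_c^{N_c}\le\prod_c(N_c/n)^{N_c}$. Finally, $p(P^\circ)=p$ and $2(J+1)\le(3dn)^2$.
\end{proof}

Let $\Theta$ be a nonempty closed set of tables of copulas, and consider the hypothesis $p(C)\in\Theta$. Put $\kappa_n=2dm\log(3dn)+(m+1)^d\log(n+1)$. The \emph{likelihood ratio test at level $e^{-t}$} rejects when $\inf_{p\in\Theta}\Lambda_n^\star(p)\ge t+\kappa_n$. Let $\pi(x)$ be the table of $C$ at the cut points $x$, and define
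\[
  I(C)=\min_x\min_{p\in\Theta}\KL(\pi(x)\,\|\,p).
\]
The following result is a rank counterpart of the large-deviation optimality of multinomial and empirical likelihood ratio tests (Hoeffding~\cite{Hoeffding}, Kitamura~\cite{Kitamura}). Given Theorem~\ref{thm:grid}, its proof follows classical lines.

\begin{Cor}\label{cor:test}
Let the observations be independent and identically distributed with continuous margins and copula $C$.
\begin{enumerate}[(i)]
\item If $p(C)\in\Theta$, the test rejects with probability at most $e^{-t}$, for all $n$ and $t>0$.
\item If $0<a<I(C)$, the power of the test at level $e^{-na}$ tends to one.
\item If $a>I(C)$, every sequence of rank tests that has level $e^{-na}$ on the whole hypothesis has power tending to zero at $C$.
\end{enumerate}
\end{Cor}

\begin{proof}
(i) The cell counts of $U_1,\ldots,U_n$ form one of the tables $N(k)$. They take at most $(n+1)^{(m+1)^d}$ values, and the value $N$ has probability at most $\exp\{-n\KL(N/n\,\|\,p(C))\}$. Combine a union bound with the upper bound in Theorem~\ref{thm:grid}.

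(ii) The entries of $N(k)/n$ and $\pi(k/n)$ differ by at most $2^d\lVert\Cch-C\rVert$, which tends to zero almost surely. The divergence is jointly lower semicontinuous and the sets involved are compact. Hence $\liminf_n\inf_{p\in\Theta}M_n(p)/n\ge I(C)$ almost surely. Apply the lower bound in Theorem~\ref{thm:grid}.

(iii) Apply the construction to $C$ and to a pair $(x,p)$ that attains $I(C)$. Then $P^\circ$ satisfies the hypothesis, $Q$ has the same distribution of ranks as $C$, and $\KL(Q\,\|\,P)=I(C)$. For $I(C)<a'<a$, the power is at most
\[
  Q^{\otimes n}\bigl(\d Q^{\otimes n}/\d P^{\otimes n}>e^{na'}\bigr)+e^{-n(a-a')},
\]
which tends to zero by the law of large numbers.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

The empirical beta copula and the empirical copula belong to a single likelihood problem. The former is the first EM step from independence. The latter agrees with the maximizer up to $\orn$ under independent sampling from any fixed copula. The likelihood ratio gives confidence sets that involve no bandwidth, no estimate of a partial derivative and no resampling.

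We have not given an efficient algorithm for the exact maximization. Corollary~\ref{cor:el} and Theorem~\ref{thm:grid} provide explicit approximations, and Theorem~\ref{thm:finite} rules out local maxima far from the empirical copula. We have not studied the EM iterates after the first one, nor data with ties.

The asymptotic results are pointwise in $C$. We do not know whether the bound $d/(4\sqrt n)$ can be improved to $\orn$ for global maximizers uniformly over all rank arrays. It would also be useful to know whether the constant $\kappa_n$ can be replaced by one that does not grow with $n$, and whether $W_n$ admits a Bartlett correction.

\appendix

\section{An oscillation bound}\label{app:osc}

The following standard chaining argument uses no independence.

\begin{Lem}\label{lem:chain}
Let $D$ be a copula, let $H$ be the empirical distribution of $n\ge2$ random points in $(0,1)^d$, and put $\xi=\sqrt n(H-D)$. Suppose that, for some $a>0$, all Borel sets $A$ and all $x>0$,
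\[
  \Pr\bigl\{|\xi(A)|>\sqrt{2D(A)x}+x/\sqrt n\bigr\}\le2ae^{-x}.
\]
Let $k_n=\lceil\log_2n\rceil$. Then, for every integer $l$ with $1\le l\le k_n$,
\[
  \Pr\Bigl\{\omega_\xi(2^{-l})>64d\sum_{k\ge l}k2^{-k/2}+\frac{2d}{\sqrt n}\Bigr\}\le2^{2d+2}\,a\,2^{-10l}.
\]
\end{Lem}

\begin{proof}
Call $(v,w)$ a $k$-pair if $v\le w$ are points of the grid of mesh $2^{-k}$ in $[0,1]^d$ and $|w-v|_\infty\le2^{-k}$. There are at most $2^{d(k+2)}$ such pairs, and $D([0,w]\setminus[0,v])\le d2^{-k}$ for each of them.

For $k\le k_n$ we have $n^{-1/2}\le2^{(1-k)/2}$. The assumption with $x=8dk$ therefore shows that $|\xi(w)-\xi(v)|\le\eps_k:=16dk2^{-k/2}$, except with probability at most $2ae^{-8dk}$. Since $2e^{-8}<2^{-10}$, these bounds hold for all $k$-pairs and all $l\le k\le k_n$, except with probability at most $2^{2d+2}a2^{-10l}$. Assume that they do.

Let $u^{(k)}$ be $u$ rounded down to the grid of mesh $2^{-k}$. Then $(u^{(k-1)},u^{(k)})$ is a $k$-pair. The point $u$ lies between the two members of a $k_n$-pair starting at $u^{(k_n)}$, so monotonicity of $H$ and $D$ gives $|\xi(u)-\xi(u^{(k_n)})|\le\eps_{k_n}+d/\sqrt n$. If $|u-v|_\infty\le2^{-l}$, then $u^{(l)}\wedge v^{(l)}$ forms an $l$-pair with each of $u^{(l)}$ and $v^{(l)}$. Summing these bounds gives $|\xi(u)-\xi(v)|\le4\sum_{k\ge l}\eps_k+2d/\sqrt n$.
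\end{proof}

For independent observations with copula $C$, Bernstein's inequality gives the assumption of the lemma with $\xi=\alpha_n$ and $a=1$. Take $l=\lceil k_n/4\rceil$. Then $2^{-l}\ge M/\sqrt n$ for large $n$, the threshold tends to zero, and the probability is $O(n^{-5/2})$. The Borel--Cantelli lemma and the Glivenko--Cantelli theorem show that Condition~\ref{cond:A} holds almost surely.

\section{Proof of Corollary~\ref{cor:el}}\label{app:el}

By Theorem~\ref{thm:main}, it suffices to compare the weighted copulas with $\{\bbC_n[\eta]:\eta\in rK\}$. For $r=0$ both sets equal $\{\Cch\}$, so let $r>0$. Put $\delta_i=nw_i-1$ and $\varphi(t)=t-\log(1+t)$. Since $\sum_i\delta_i=0$, the constraint on the weights reads $\sum_i\varphi(\delta_i)\le r^2/2$. Moreover,
\[
  \sum_iw_i\lambda_i=\Cch+\eta_n/\sqrt n,\qquad\eta_n=n^{-1/2}\sum_i\delta_i\lambda_i .
\]

Take any sequence of weight vectors satisfying the constraint. As $\varphi(t)\ge t^2/\{2(1+t_+)\}$, the $\delta_i$ are bounded and $\sum_i\delta_i^2\le c_r$, a constant depending only on $r$. The Cauchy--Schwarz inequality gives $|\eta_n(u)-\eta_n(v)|^2\le c_r|u-v|_1$. Hence every subsequence has a further subsequence along which $\eta_n\to\eta$ uniformly.

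For a step function $g$, put $x_i=(\lambda_ig-\Cch g)/\sqrt n$. The inequality $\log y\le y-1$ at $y=(1+t)(1-x)$ gives $tx\le\varphi(t)+\varphi(-x)$ for $t>-1$ and $x<1$. By Jensen's inequality, $\sum_ix_i^2\le\Var_{\Cch}g$, which tends to $\Var_Cg$. Therefore
\[
  \langle\eta_n,g\rangle=\sum_i\delta_ix_i\le\frac{r^2}2+\sum_i\varphi(-x_i)\le\frac{r^2+\Var_Cg}2+o(1).
\]
By Lemma~\ref{lem:ball}, $\eta\in rK$. By Lemma~\ref{lem:stand}, $\bbC_{n,w}=\bbC_n[\eta]+\orn$ along the subsequence.

Conversely, let $g$ be continuous with $Cg=0$ and $Cg^2<r^2$, and take $\delta_i=(\lambda_ig-\Cch g)/\sqrt n$. Since $g$ is uniformly continuous and $\Cch\to C$, we have $2\sum_i\varphi(\delta_i)\to Cg^2$ and $\eta_n\to\eta_g$ uniformly. These weights eventually satisfy the constraint, and $\bbC_{n,w}=\bbC_n[\eta_g]+\orn$ by Lemma~\ref{lem:stand}. The finite-net argument in the proof of Theorem~\ref{thm:main} finishes the proof. \qed

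\end{document}
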